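# Traffic Shaping on Large Pages: The Exact Frontier of Multi-Objective Online Welfare Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

An e-commerce search engine must fill each result page online while serving several business requirements. Existing algorithms split the traffic among the objectives and are analyzed one type of objective at a time. We determine, in the limit of large pages, which vectors of competitive ratios are achievable under adversarial arrivals. The result covers any number of objectives and any classes of monotone submodular (or XOS) valuations with item weights. Each class has a curve $\Gamma(p)$, defined by a game with a single buyer. The frontier consists of the vectors $(\Gamma_1(p_1),\dots,\Gamma_k(p_k))$ with $\sum_\ell p_\ell=1$, up to a factor $1-1/\sqrt{b+1}$ when every page has at least $b$ slots. This characterization places no limit on computation.

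We then solve the game for a family of valuations that includes the number of sold items with arbitrary purchase probabilities. Its curve is $p(1-e^{-1/p})$. For the tri-objective problem of Sun et al. (2021), under their assumption of small click probabilities relative to targets, this gives the exact large-page frontier and an efficient algorithm that approaches it.

## 1 Introduction

A search page serves users, who want relevant items, and sellers, who want clicks and sales. Sun et al. (2021) model this conflict as multi-objective online welfare maximization. Each query $j$ must be answered at once with a page of $b_j$ distinct items, and each objective is compared with its own offline optimum. Their objectives are relevance, guaranteed clicks and the number of sold items. By giving these objectives traffic shares $p_1,p_2,p_3$, they obtain the ratios
$$\Big(p_1,\ \gamma(p_2),\ \frac{p_3}{1+p_3}\Big),\qquad\text{where }\gamma(p)=p(1-e^{-1/p}),\quad\gamma(0)=0 .$$
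They close by asking which business requirements such a framework can accommodate. A full answer should say how much traffic each requirement needs. It should also say whether coordinating the objectives can do better than splitting the traffic.

Earlier work treats special cases. Esfandiari, Korula, and Mirrokni (2016) analyze random splitting for two objectives. They obtain $p/(1+p)$ for submodular valuations and $\gamma(p)$ for matching with large capacities, with almost matching hardness results. The general theories for a single objective concern divisible queries (Devanur and Jain 2012; Patton 2026; Kesselheim et al. 2026). They do not cover a single impression that may sell an item with substantial probability.

We show that on large pages the whole problem reduces to one item. A *buyer* with valuation $w$ sees queries one at a time, each with a price $\pi_t\ge0$, and irrevocably buys a set $S$. Write $\pi(S)=\sum_{t\in S}\pi_t$. We call a randomized buyer a *$(c,p)$-buyer* for a class of valuations if
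$$\mathbb E[w(S)-\pi(S)]\ \ge\ c\,w(O)-p\,\pi(O)\tag{1}$$
for every valuation in the class, every price sequence and every set $O$. The *curve* $\Gamma(p)$ of the class is the largest $c$ for which such a buyer exists. For $k$ classes with curves $\Gamma_1,\dots,\Gamma_k$, let
$$\mathcal R=\Big\{c\in\mathbb R_+^k:\ \text{there is }p\ge0\text{ with }\textstyle\sum_\ell p_\ell\le1\text{ and }c_\ell\le\Gamma_\ell(p_\ell)\text{ for all }\ell\Big\}.$$
Our contributions are as follows. The formal model is in Section 3.

- First, we prove that $\mathcal R$ is the achievable region on large pages. In that limit, splitting the traffic is optimal whatever the requirements are.

  **Theorem 1.** *Consider $k$ objectives, each a weighted sum of item valuations from its own class of monotone valuations.*

  *(a) If $c\notin\mathcal R$, there is an $m$ such that, for every $b$, no randomized online algorithm is $c$-competitive on the instances with at most $m$ queries and all $b_j\ge b$.*

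  *(b) If $c\in\mathcal R$ and the valuations are XOS, some online algorithm is $(1-1/\sqrt{b+1})\,c$-competitive on the instances with all $b_j\ge b$.*

  *(c) If $c\in\mathcal R$ and $0<\xi<1$, then, even without the XOS assumption, some online algorithm is $(1-\xi)(1-me^{-\xi^2b/2})\,c$-competitive on the instances with at most $m$ queries and all $b_j\ge b$.*

- Second, we compute the curve of *convex-update* valuations, in which an impression changes an item's value through a convex map. No impression is assumed to be small.

  **Theorem 2.** *The class of convex-update valuations has curve $\gamma(p)$ for $0\le p\le1$. So does its subclass of sold-item valuations with arbitrary purchase probabilities.*

  For one such objective, the optimal ratio on pages of at least $b$ slots therefore tends to $1-1/e$ as $b\to\infty$. The greedy guarantee is $1/2$.

- Third, we give explicit algorithms for the tri-objective problem and a hardness result for every fixed page size.

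  **Theorem 3.** *Consider the unweighted tri-objective problem with arbitrary purchase probabilities, where each click probability is at most $\delta>0$ times the item's click target. In (a) and (b), let $p\ge0$, $p_1+p_2+p_3=1$ and $p_3>0$.*

  *(a) For every $\varepsilon>0$, there is an algorithm whose ratios, when all $b_j\ge b$, are*
  $$\Big(p_1,\ \ \gamma(p_2)-\delta,\ \ \Big(1-\varepsilon-\tfrac{2}{\sqrt{(1-p_2)b}}\Big)\gamma(p_3)\Big).$$
  *(b) Let $K=\lfloor(1-p_2)/p_3\rfloor$. For arbitrary page sizes, there is an algorithm with ratios*
  $$\Big(p_1,\ \ \gamma(p_2)-\delta,\ \ p_3\Big(1-\big(1+\tfrac1{Kp_3}\big)^{-K}\Big)\Big).$$
  *(c) For every fixed page size, each achievable vector is dominated by $(q_1,\gamma(q_2),\gamma(q_3))$ for some $q\ge0$ with $q_1+q_2+q_3=1$.*

  *The algorithms use a number of real operations polynomial in the instance size, $1/p_3$ and $1/\varepsilon$.*

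  The third ratio in (b) is at least $p_3/(1+p_3)$ and at least $p_3(1-2^{-K})$. For the shares $(0.96,0.02,0.02)$ deployed by Sun et al., it is within a factor $1-2^{-49}$ of $\gamma(p_3)$, even on pages with one slot.

Section 2 collects tools and Section 3 states the model. Section 4 presents the algorithms and Section 5 the hardness results. Sections 6 and 7 discuss related work and the remaining gaps.

## 2 Preliminaries

**XOS function.** All valuations are monotone and satisfy $w(\emptyset)=0$. A valuation is *XOS* if for every set $S$ there are numbers $a_j\ge0$ such that $w(S')\ge\sum_{j\in S'}a_j$ for all $S'\subseteq S$, with equality at $S'=S$ (see Feige 2009). Monotone submodular functions are XOS. If a random subset $S'\subseteq S$ contains each element of $S$ with probability at least $\kappa$, the definition gives
$$\mathbb E\,w(S')\ge\kappa\,w(S).\tag{2}$$

**Competitive ratio.** Let $W_\ell$ be the algorithm's value in objective $\ell$, and let $OPT_\ell$ be the offline optimum of that objective alone. An algorithm is $c$-competitive if $\mathbb E\,W_\ell\ge c_\ell\,OPT_\ell$ for every instance and every $\ell$. Instances and price sequences are fixed before any coins are tossed.

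**Minimax principle.** We use the following standard fact (compare Kesselheim et al. 2026). Consider an online problem whose inputs are finite sequences, with finitely many possible decisions at each step. A *test* is an input together with a real payoff for each decision sequence on that input.

**Lemma 1.** *For any family of tests, one of the following holds.*

*(i) Some randomized online strategy has nonnegative expected payoff on every test.*

*(ii) For some $\eta>0$ and some finitely supported distribution on the tests, every strategy has expected payoff at most $-\eta$.*

*Proof.* A strategy is a consistent family of distributions on decision sequences, one for each input prefix. These families form a closed convex subset of a product of simplices, which is compact. Each expected payoff is continuous and affine on this set.

If (i) fails, compactness gives finitely many tests on which it already fails. The maximum over strategies of the minimum payoff on these tests is then negative. The minimax theorem gives (ii). ∎

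Lemma 1 lets us pass to limits. If a sequence of strategies has nonnegative lower limit of payoffs on every test, then (ii) is impossible, so (i) holds. In particular, the set of pairs $(c,p)$ for which a $(c,p)$-buyer exists is closed.

## 3 Problem Statement and Formulation

**Notations.** A *profile* of length $n$ is a sequence of data $\sigma=(\sigma_0,\sigma_1,\dots,\sigma_n)$ that determines a valuation on the subsets of $[n]$. A *class* is any set of profiles whose valuations are not all zero. A buyer knows the class and $\sigma_0$. At step $t$ it sees $\sigma_t$ and $\pi_t$ and decides whether to buy. Zero prices show that $\Gamma(p)\le1$, and very large prices show that $\Gamma(0)=0$.

An instance has a finite set $\mathcal I$ of items and a finite sequence $\mathcal J$ of queries. An item $i$ may take part in any of the objectives. If it takes part in objective $\ell$, it has a weight $\omega_{i\ell}>0$ and a profile from the $\ell$-th class, with valuation $w_{i\ell}$. The steps of this profile are identified, in order, with a set $\mathcal J_{i\ell}\subseteq\mathcal J$ of matched queries.

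The weights and the entries $\sigma_0$ are known initially. Query $j$ reveals its page size $b_j$, the pairs $(i,\ell)$ matched to it, and the next entries of their profiles. The algorithm then displays at most $b_j$ distinct items. By monotonicity, filling unused slots does no harm. If item $i$ is displayed for the set $S_i$ of queries, then
$$W_\ell=\sum_i\omega_{i\ell}\,w_{i\ell}(S_i\cap\mathcal J_{i\ell}).$$

The tri-objective problem of Sun et al. has unit weights and the following valuations.

- **Relevance.** $f_i(S)=\sum_{j\in S}r_{ij}$, with $r_{ij}\ge0$.
- **Guaranteed clicks.** $g_i(S)=\min\{\sum_{j\in S}v_{ij},C_i\}$, where $C_i$ is known initially and $0\le v_{ij}\le\delta C_i$.
- **Number of sold items.** $h_i(S)=1-\prod_{j\in S}(1-u_{ij})$, with $u_{ij}\in[0,1]$. Neither the algorithm nor the offline optimum observes actual sales.

**Convex-update valuations.** An *update* is a convex, nondecreasing, $1$-Lipschitz map $T:\mathbb R_+\to\mathbb R_+$ with $T(x)\ge x$. A convex-update profile reveals one update $T_t$ at each step. The value $w(S)$ is obtained by starting at $0$ and applying the updates in $S$ in arrival order. Examples include:

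| Update $T_t(x)$ | Valuation $w(S)$ |
|---|---|
| $x+u_t(1-x)^+$ | $1-\prod_{t\in S}(1-u_t)$ |
| $\max\{x,v_t\}$ | $\max_{t\in S}v_t$ |
| $\ln(e^x+v_t)$ | $\ln(1+\sum_{t\in S}v_t)$ |
| $(x^q+v_t)^{1/q}$, with $q\ge1$ | $(\sum_{t\in S}v_t)^{1/q}$ |

These valuations are monotone, because updates are nondecreasing and satisfy $T(x)\ge x$.

They are also XOS. Fix $S$. For $t\in S$, let $\alpha_t+\lambda_tx$ be the right tangent of $T_t$ at the point where $T_t$ is applied in computing $w(S)$. Then $\lambda_t\in[0,1]$, and $\alpha_t\ge0$ because $T_t(x)\ge x$. Applying $T_t$ to any $x$ gives at least $\alpha_t+\lambda_tx$, and skipping it leaves at least $\lambda_tx$. Hence the numbers $a_t=\alpha_t\prod_{t'\in S,\,t'>t}\lambda_{t'}$ satisfy the definition.

## 4 Traffic Splitting Algorithms

### 4.1 Pricing Traffic Splitting Algorithm (PTSA)

We start with arbitrary classes. Each pair $(i,\ell)$ is represented by an independent buyer, and each objective sets prices so that its buyers request at most its share of the page in expectation. Prices depend on the distribution of past purchases, never on their realization. This keeps the buyers independent. Objectives with share zero are ignored.

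> **Algorithm 1: Pricing Traffic Splitting Algorithm**
>
> **Input:** shares $p_\ell>0$ with $\sum_\ell p_\ell\le1$, a $(c_\ell,p_\ell)$-buyer for each class, and $\varepsilon>0$.
>
> Start an independent buyer for each pair $(i,\ell)$. A price $\pi$ is passed to it as $\pi/\omega_{i\ell}$.
>
> **When query $j=1,2,\dots$ arrives,** do the following for each objective $\ell$.
>
> 1. Let $d(\pi)$ be the expected number of its matched buyers that would buy $j$ at price $\pi$. The expectation covers all randomness, including that of earlier steps.
> 2. If $d(0)\le p_\ell b_j$, offer the price $\pi^-_{j\ell}=\pi^+_{j\ell}=0$.
> 3. Otherwise let $\pi^+_{j\ell}$ be the first positive multiple of $\varepsilon2^{-j}/b_j$ at which $d\le p_\ell b_j$, and let $\pi^-_{j\ell}$ be the preceding multiple. Independently offer each buyer one of these two prices, with probabilities that make the expected demand exactly $p_\ell b_j$.
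>
> Treat each purchase as a request. If there are more than $b_j$ requests in total, keep $b_j$ of them uniformly at random. Display the items of the kept requests.

Step 3 is well defined. Inequality (1) with $O=\emptyset$ shows that a buyer accepts price $\pi$ with probability at most $\omega_{i\ell}w_{i\ell}(\mathcal J_{i\ell})/\pi$. Thus $d(\pi)\to0$ as $\pi\to\infty$.

**Lemma 2.** *The sets $A_{i\ell}$ requested by the buyers are independent. For each $\ell$,*
$$\mathbb E\sum_i\omega_{i\ell}w_{i\ell}(A_{i\ell})\ge c_\ell\,OPT_\ell-\varepsilon .$$

*Proof.* By induction on $j$, the prices $\pi^\pm_{j\ell}$ and their probabilities are determined by the instance. So $A_{i\ell}$ depends only on that buyer's coins and its own price lotteries. This proves independence.

Let $(O_i)$ be optimal for objective $\ell$. A buyer's prices are independent of its coins, so we may condition on them and apply (1) with $O_i$. Multiply by the weights and sum over $i$.

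At query $j$, the expected total payment is at least $p_\ell b_j\pi^-_{j\ell}$. The optimum uses at most $b_j$ items there, each priced at most $\pi^+_{j\ell}$. The expected value is therefore at least
$$c_\ell\,OPT_\ell-\sum_jp_\ell b_j(\pi^+_{j\ell}-\pi^-_{j\ell})\ge c_\ell\,OPT_\ell-\varepsilon.\qquad∎$$

*Proof of Theorem 1(b) and (c).* Condition on $A_{i\ell}$ and fix $j\in A_{i\ell}$. The number $X$ of other requests for $j$ is a sum of independent Bernoulli variables with mean at most $b_j$. The request is rejected with probability
$$\mathbb E\frac{(X+1-b_j)^+}{X+1}\le\frac{\mathbb E|X-\mathbb EX+1|}{b_j+1}\le\frac{\sqrt{\operatorname{Var}X+1}}{b_j+1}\le\frac1{\sqrt{b_j+1}}.$$
Together with (2) and Lemma 2, this gives (b) up to an additive $\varepsilon$. Lemma 1 removes that error.

For (c), let each buyer independently stay idle throughout with probability $\xi$. It becomes a $((1-\xi)c_\ell,(1-\xi)p_\ell)$-buyer. Run the PTSA with these buyers and shares. Now $\mathbb EX\le(1-\xi)b_j$, so the Chernoff bound gives
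$$\Pr[X\ge b_j]\le\big((1-\xi)e^{\xi}\big)^{b_j}\le e^{-\xi^2b/2}.$$
Given $A_{i\ell}$, all its requests are therefore kept with probability at least $1-me^{-\xi^2b/2}$. Lemmas 2 and 1 finish the proof. ∎

### 4.2 Copy Algorithm for Convex-Update Valuations

An item keeps $K$ virtual copies. Each copy has a position in $\mathbb R_+$, initially $0$. At a step with update $T$, a copy at $x$ may be *moved* to $T(x)$, at most once in that step. The position of a copy is thus the value of the set of steps at which it moved. One uniformly random copy is the *real* one, and the choice of moves never depends on which it is.

Fix $s>0$ and let $\theta=s/(1+s)$. Let $n(y)$ be the number of copies at positions at most $y$, and define
$$G(z)=\int_0^z\big(1-\theta^{n(y)}\big)\,dy .$$
The *gain* of a copy at $x$ is $G(T(x))-G(x)$, evaluated before it moves. The function $G$ is convex and nondecreasing. A move can only decrease $n$. Hence it can only decrease $G$ and the gains of the unmoved copies.

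> **Algorithm 2: Copy Algorithm**
>
> **At a step with update $T$ and price $\pi$:** while some copy not yet moved in this step has gain greater than $\pi$, move one such copy. Buy if the real copy was moved.

The stopping rule controls the gains of unmoved copies only. A moved copy may still have a large gain, and the offline solution may sit where there is no copy at all. The next lemma handles both difficulties by comparing $G$ at two different times.

**Lemma 3.** *Suppose that some set of copies, possibly empty, is moved by $T$, changing $G$ into $G^+$. Let $\pi\ge0$, and suppose that $G^+(T(x))-G^+(x)\le\pi$ at the position $x$ of every unmoved copy. Then*
$$G^+(T(z))-G(z)\le\pi\qquad\text{for all }z\ge0.$$

*Proof.* Let $n^+$ be the new counting function, and put
$$Q=G^+\circ T,\qquad J=Q-G^+,\qquad D=Q-G.$$
Then $Q$ is convex and nondecreasing, and $D\le J$. All derivatives below are right derivatives. Suppose that $D$ exceeds $\pi$ somewhere. We find an unmoved copy at which $J>\pi$, a contradiction.

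*Case 1: $D(0)>\pi$.* Then $G^+(T(0))>0$, so some copy now lies strictly below $T(0)$. Moved copies lie at or above $T(0)$, so a lowest copy is unmoved. At its position $x$ we have $G^+(x)=0$. Hence $J(x)=Q(x)\ge Q(0)>\pi$.

*Case 2: $D(0)\le\pi$.* Since $D$ is Lipschitz, there is a point $z$ with $D(z)>\pi$ and $D'(z)>0$. At this point
$$1-\theta^{n(z)}<Q'(z)=\big(1-\theta^{n^+(T(z))}\big)\,T'(z).\tag{3}$$
As $T'\le1$, it follows that $n^+(T(z))>n(z)$. So some copy that was strictly above $z$ is now at most $T(z)$.

By (3) we also have $T'(z)>0$. By convexity, every copy moved from strictly above $z$ lands strictly above $T(z)$. There is therefore an unmoved copy in $(z,T(z)]$. Let $x$ be the lowest position of such a copy.

Every copy that was strictly above $z$ is now at or above $x$. For $y\in[z,x)$ this gives $n^+(y)\le n(z)$. Using (3) and the convexity of $Q$,
$$(G^+)'(y)\le1-\theta^{n(z)}<Q'(z)\le Q'(y).$$
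Thus $J$ increases on $[z,x]$, and $J(x)\ge J(z)\ge D(z)>\pi$. ∎

**Lemma 4.** *Consider any run of moves, and let $G_t$ be the function $G$ after step $t$. Suppose that numbers $\pi_t$ satisfy $G_t(T_t(z))-G_{t-1}(z)\le\pi_t$ for all $t$ and $z$. Let $x_1,\dots,x_K$ be the final positions, and let $\Delta$ be the total gain of all moves. Then for every set $O$,*
$$\sum_{a=1}^Kx_a-\Delta\ \ge\ s(1-\theta^K)\,w(O)-s\,\pi(O).$$

*Proof.* Define $U=s\int_0^\infty(\theta^{n(y)}-\theta^K)\,dy$, which is initially zero. A move from $x$ lowers $n$ by one on $[x,T(x))$. Since $s(1-\theta)=\theta$, it raises $U$ by $\int_x^{T(x)}\theta^{n(y)}dy$, with $n$ taken before the move. This equals $T(x)-x$ minus the gain. At the end, therefore, $U=\sum_ax_a-\Delta$.

The integrand of $U$ is nonnegative, so the final $U$ and $G$ satisfy
$$U+sG(z)\ge s(1-\theta^K)z\qquad\text{for all }z\ge0.\tag{4}$$

Let $z_t=w(O\cap[t])$. The difference $G_t(z_t)-G_{t-1}(z_{t-1})$ is at most $\pi_t$ if $t\in O$, and at most $0$ otherwise. Summing over $t$ gives $G(w(O))\le\pi(O)$. Now apply (4) with $z=w(O)$. ∎

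**Lemma 5.** *The convex-update class satisfies $\Gamma(p)\ge\gamma(p)$ for $p>0$.*

*Proof.* Run Algorithm 2 with $s=pK$. By Lemma 3, the prices satisfy the hypothesis of Lemma 4. The expected value is $\frac1K\sum_ax_a$. Each move has gain above the current price, so the expected payment is at most $\Delta/K$. Hence we have a $(p(1-\theta^K),p)$-buyer. Finally, $\theta^K=(1+\frac1{pK})^{-K}\to e^{-1/p}$ as $K\to\infty$. ∎

### 4.3 Copy Traffic Splitting Algorithm (CTSA)

For the tri-objective problem, prices need not be computed. For the third objective every item keeps $K$ copies, and the real copies are chosen independently. A *greedy move* takes a copy of largest gain among all copies of matched items that have not yet moved for the current query, and moves it. If there is no such copy, it does nothing.

For the second objective we use the Balance rule of Mehta et al. (2007), scaled as in Esfandiari, Korula, and Mirrokni (2016) and Sun et al. (2021). Let $\psi(y)=(1-e^{(y-1)/p_2})^+$. Let $C_iy_i$ be the sum of $v_{ij}$ over the impressions that this rule has given to $i$. The *score* of $i$ for query $j$ is
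$$\beta_{ij}=C_i\int_{y_i}^{y_i+v_{ij}/C_i}\psi(y)\,dy .$$
Let $L_j$ list the $b_j$ items of highest score, padded with dummies if necessary. The rule is omitted when $p_2=0$.

> **Algorithm 3: Copy Traffic Splitting Algorithm**
>
> **Large-page mode.** Let $s\ge2$ be an integer and $K=\lceil s/p_3\rceil$. When query $j$ arrives:
>
> 1. Round $p_2b_j$ to an adjacent integer at random, preserving its mean. Display a uniformly random subset of $L_j$ of that size.
> 2. Make $sb_j$ greedy moves. Each item whose real copy moved requests a slot. If the requests exceed the remaining slots, keep a uniformly random subset that fills them.
>
> **Any-page mode.** Let $K=\lfloor(1-p_2)/p_3\rfloor$ and $s=Kp_3\le1-p_2$. When query $j$ arrives, do at most one of the following:
>
> 1. With probability $p_2$, display $L_j$.
> 2. With probability $s$, make $b_j$ greedy moves and display the items whose real copies moved.
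>
> **In both modes,** if $R_j$ slots remain, display the $R_j$ most relevant items. An item selected more than once is displayed once.

**Lemma 6.** *In both modes, $\mathbb EW_1\ge p_1OPT_1$ and $\mathbb EW_2\ge(\gamma(p_2)-\delta)OPT_2$.*

*Proof.* In expectation, the Balance rule uses $p_2b_j$ slots and the copies use at most $sb_j/K\le p_3b_j$. So $\mathbb ER_j\ge p_1b_j$. The $R_j$ most relevant items have at least a fraction $R_j/b_j$ of the relevance of the best page. This proves the first claim.

Let $(O_i)$ be optimal for clicks, and let $Y_i$ be the final value of $y_i$. Given the past, each member of $L_j$ is selected with probability $p_2$. Also, $\psi$ is nonincreasing, so $\beta_{ij}\ge v_{ij}\psi(Y_i+\delta)$. Therefore
$$\mathbb E\sum_iC_i\int_0^{Y_i}\psi=p_2\,\mathbb E\sum_j\sum_{i\in L_j}\beta_{ij}\ge p_2\,\mathbb E\sum_i\sum_{j\in O_i}\beta_{ij}\ge p_2\,\mathbb E\sum_ig_i(O_i)\,\psi(Y_i+\delta).$$
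Direct integration gives
$$\min\{Y,1\}-\int_0^Y\psi=\gamma(p_2)-p_2\psi(Y)\ge0 .$$
Since $W_2\ge\sum_iC_i\min\{Y_i,1\}$ and $C_i\ge g_i(O_i)$, we obtain
$$\mathbb EW_2\ge\mathbb E\sum_ig_i(O_i)\big[\gamma(p_2)-p_2\psi(Y_i)+p_2\psi(Y_i+\delta)\big].$$
The function $p_2\psi$ is $1$-Lipschitz, which proves the second claim. ∎

**Lemma 7.** *In both modes, the expected sum of the final positions of the real copies is at least $\frac sK(1-\theta^K)OPT_3$.*

*Proof.* Let $(O_i)$ be optimal for sold items. We exhibit numbers $\pi_{ij}$ that satisfy the hypothesis of Lemma 4 for every item, and such that the expected total gain at query $j$ is at least $s\,\mathbb E\sum_{i:\,j\in O_i}\pi_{ij}$. Summing Lemma 4 over the items and dividing by $K$ then proves the claim.

In large-page mode, let $\pi_{ij}=\pi_j$ be the largest gain of an unmoved copy after query $j$, or $0$ if there is none. Lemma 3 gives the hypothesis. Gains of unmoved copies only decrease, so each move had gain at least $\pi_j$. If $\pi_j>0$, all $sb_j$ moves were made. The total gain is thus at least $sb_j\pi_j$.

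In any-page mode, let $\pi_{ij}$ be the largest gain of a copy of $i$ before query $j$. Lemma 3 with no moves, together with $G_j\le G_{j-1}$, gives the hypothesis. Before the $r$-th greedy move, one of the $r$ items with largest $\pi_{ij}$ is still untouched. So the $b_j$ moves gain at least the sum of the $b_j$ largest numbers $\pi_{ij}$. They are made with probability $s$, independently of the past. ∎

*Proof of Theorem 3(a) and (b).* Lemma 6 gives the first two ratios. In any-page mode no request is rejected, $s/K=p_3$, and $\theta^{-1}=1+1/(Kp_3)$. So Lemma 7 gives (b).

In large-page mode, $s/K\ge\theta p_3$ and $\theta^K\le e^{-K/(1+s)}\le e^{-\theta/p_3}$. By the concavity of $1-e^{-x}$,
$$\tfrac sK(1-\theta^K)\ge\theta^2\gamma(p_3)\ge(1-2/s)\gamma(p_3).$$
The moves in this mode are deterministic, so different items have independent request sets.

Fix an item, condition on its request set, and consider one of its requests $j$. Put $B=\lfloor(1-p_2)b_j\rfloor+1$. At least $B-1$ slots are available. The number $X$ of other requests has mean and variance at most $B$. For $B\ge2$, the rejection probability is at most
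$$\frac{\mathbb E(X+2-B)^+}{B}\le\frac{2+\mathbb E(X-\mathbb EX)^+}{B}\le\frac{2+\sqrt B/2}{B}\le\frac2{\sqrt B}.$$
For $B=1$ the bound $2/\sqrt B$ is trivial. As $B>(1-p_2)b$, inequality (2) gives (a) once $s\ge2/\varepsilon$.

Each query requires at most $\lceil s\rceil b_j$ moves, and the gains are computed from the sorted positions. This gives the stated operation count. ∎

The argument applies unchanged when the third objective is any sum of convex-update valuations.

## 5 Hardness of Traffic Shaping

### 5.1 Arbitrary Requirements

A buyer's hard instance uses prices, whereas a page has only a capacity. To convert one into the other, we superimpose many buyers with different weights and starting times. We arrange that all steps on one query have the same weighted price, and that each objective's offline solution would nearly fill that page.

*Proof of Theorem 1(a).* Let $\tau_\ell$ be the least $p\ge0$ for which the $\ell$-th class has a $(c_\ell,p)$-buyer, or $\infty$ if there is none. Since $c\notin\mathcal R$, we have $\sum_\ell\tau_\ell>1$. Discard the objectives with $\tau_\ell=0$. For the others, choose $0<p_\ell<\tau_\ell$ with $\sum_\ell p_\ell=1$.

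**Hard distributions.** Lemma 1 gives $\eta>0$ and, for each $\ell$, a finitely supported distribution $\mathcal D_\ell$ on triples $(\sigma,\pi,O)$ under which every buyer satisfies
$$\mathbb E[w(S)-\pi(S)]\le c_\ell\,\mathbb Ew(O)-p_\ell\,\mathbb E\pi(O)-2\eta.$$
For $\rho>1$, raise each price $\pi_t$ to the least integer power of $\rho$ that is at least $\max\{\pi_t,\rho-1\}$. A buyer facing the raised prices can be simulated at the original prices, at no greater cost. Also, the raised prices tend to the original ones as $\rho\downarrow1$.

Fix $\rho$ close enough to $1$, and use the raised prices from now on. Every buyer then satisfies
$$\mathbb E[w(S)-\pi(S)]\le c_\ell V_\ell-p_\ell P_\ell-\eta,\qquad V_\ell=\mathbb Ew(O),\quad P_\ell=\mathbb E\pi(O).\tag{5}$$
The idle buyer shows that $V_\ell>0$. All prices are positive, so $P_\ell>0$ too.

**The instance.** Choose an integer $H$ that bounds all profile lengths and all $|\log_\rho\pi_t|$. Then choose an integer $M$ and $\varepsilon>0$ with
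$$(1+\varepsilon)(M+2H)^2<M^2\Big(1+\sum_\ell\frac\eta{P_\ell}\Big).\tag{6}$$
Let $N\to\infty$, with all other parameters fixed.

- The queries are the pairs $(q,d)\in\{1-H,\dots,M+H\}^2$, in lexicographic order. Query $(q,d)$ has page size $\lceil(1+\varepsilon)N\rho^{-d}\rceil$.
- For each $\ell$ and all $r,a\in[M]$, there is a *cohort* of $\lfloor N\rho^{-a}/P_\ell\rfloor$ items. They take part only in objective $\ell$, with weight $\rho^a$.
- Each item independently draws a triple from $\mathcal D_\ell$. If its step $t$ has price $\rho^\nu$, that step is matched to query $(r+t,\,a+\nu)$.

There are $m=(M+2H)^2$ queries, and all page sizes tend to infinity. The total weight in objective $\ell$ is $M^2N/P_\ell+O(1)$. For every step matched to $(q,d)$, weight times price equals $\rho^d$.

**The offline values.** Fix $\ell$, and try to give each of its items the set $O$ that it drew. For a query $(q,d)$ and a pair $(t,\nu)$, only the cohort with $r=q-t$ and $a=d-\nu$ can contribute. The expected demand at the query is therefore at most
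$$\sum_{t,\nu}\frac{N\rho^{\nu-d}}{P_\ell}\Pr[t\in O,\ \pi_t=\rho^\nu]=N\rho^{-d}.$$
This demand is a sum of independent indicators, one per item. By Chebyshev's inequality, the allocation fits on all $m$ pages with probability $1-o(1)$. Its value is always $O(N)$. Hence
$$\mathbb E\,OPT_\ell\ge M^2NV_\ell/P_\ell-o(N).\tag{7}$$

**The online values.** Any online algorithm induces a buyer for each item. This buyer samples the triples of all other items itself. On seeing step $t$ and its price, it simulates the algorithm through the corresponding query, and buys if the item is displayed. No later step of the item is needed for this simulation.

So (5) holds for every item. Multiply by the weights and sum. The weighted payments at query $(q,d)$ are at most $\rho^d$ times its page size, which is $(1+\varepsilon)N+O(1)$. Thus
$$\sum_\ell\mathbb EW_\ell\le(1+\varepsilon)(M+2H)^2N+\sum_\ell\frac{M^2N}{P_\ell}\big(c_\ell V_\ell-p_\ell P_\ell-\eta\big)+O(1).$$
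Combining this with (7) and $\sum_\ell p_\ell=1$ gives
$$\sum_\ell\mathbb E[W_\ell-c_\ell OPT_\ell]\le N\Big[(1+\varepsilon)(M+2H)^2-M^2\Big(1+\sum_\ell\frac\eta{P_\ell}\Big)\Big]+o(N).$$
By (6), this is negative for large $N$. So the algorithm is not $c$-competitive. ∎

Theorem 1 gives a criterion for which requirements can be incorporated. An XOS requirement admits a positive ratio, with no restriction on page sizes, exactly when $\Gamma(1)>0$. Any finite collection of such requirements can be served together, because idling with probability $1-p$ shows that $\Gamma(p)\ge p\,\Gamma(1)$.

### 5.2 Three Objectives and a Fixed Page Size

We use the triangular instance of Karp, Vazirani, and Vazirani (1990) with explicit prices. For $p\in(0,1]$ and an integer $n$, put
$$\mu=\lceil ne^{-1/p}\rceil,\qquad\lambda_r=\Big(1-\frac\mu{n-r+1}\Big)^+\quad(r\in[n]),\qquad\Lambda=\sum_r\lambda_r .$$
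Then $\Lambda=n-\mu-\mu\sum_{t=\mu+1}^n1/t$. As $n\to\infty$,
$$\frac\Lambda n\to1-\Big(1+\frac1p\Big)e^{-1/p}>0,\qquad\frac{\mu+p\Lambda}n\to\gamma(p).\tag{8}$$

*Proof of Theorem 2.* By Lemma 5, it suffices to bound the curve of the sold-item class from above. Let every purchase probability be $1$, and let step $r$ have price $\lambda_r$. Choose the length uniformly from $[n]$, and let $O$ consist of the last step.

A deterministic buyer that first buys at step $r$ has expected utility at most $(1-\lambda_r)(n-r+1)/n\le\mu/n$. The same bound follows for randomized buyers. So (1) forces $c-p\Lambda/n\le\mu/n$, and (8) gives $c\le\gamma(p)$. ∎

A *triangle* has $n$ groups of $b$ items and $n$ consecutive phases of queries, with page size $b$. Query $j$ has a size $v_j$, and the sizes in each phase sum to $1$. All groups start active. After each phase, a uniformly random active group becomes inactive. An item's value is the total size it receives while active, capped at $1$. The offline optimum is $nb$.

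**Lemma 8.** *Let $r(j)$ be the phase of query $j$, and let $x_j$ be the expected fraction of page $j$ that an online algorithm gives to active items of the triangle. The expected value of the triangle is at most $b\big(\mu+\sum_j\lambda_{r(j)}v_jx_j\big)$.*

*Proof.* Bound the value of each of the last $\mu$ groups to become inactive by $b$. Bound the value of every other group by the total size it receives. Given the history in phase $r$, an active group is outside the last $\mu$ with probability $\lambda_r$. ∎

*Proof of Theorem 3(c).* Write $\gamma_1(p)=p$ and $\gamma_2=\gamma_3=\gamma$. These functions are continuous, strictly increasing and zero at zero. Suppose that an achievable vector $c$ is not dominated as claimed, and let $L=\{\ell:c_\ell>0\}$. Then there are $p_\ell>0$ for $\ell\in L$, summing to $1$, with $c_\ell>\gamma_\ell(p_\ell)$. For $\ell\notin L$, put $p_\ell=1$.

Use disjoint items for the three objectives. For $\ell=2,3$, let $\mu_\ell,\lambda^{(\ell)}_r,\Lambda_\ell$ be the quantities above with parameters $p_\ell$ and $n_\ell$. Fix a large $n_2$, and let $n_3\to\infty$.

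- **Sold items.** Use a triangle on queries $1,\dots,n_3$, with one query per phase and purchase probability $1$. Put $\pi_j=\lambda^{(3)}_j/\Lambda_3$. Then $\sum_j\pi_j=1$ and $\max_j\pi_j\to0$.
- **Relevance.** Use $b$ items, each with relevance $\pi_j$ for query $j\le n_3$. The optimum is $b$.
- **Clicks.** Use an independent triangle with $n_2$ groups and targets $1$. Cut queries $1,\dots,n_3$ into consecutive blocks $B_1,\dots,B_{n_2-\mu_2}$ with $\pi(B_r)=\lambda^{(2)}_r/\Lambda_2+o(1)$. Block $B_r$ is phase $r$, with sizes $v_j=\pi_j/\pi(B_r)$. Each of the last $\mu_2$ phases consists of $\lceil1/\delta\rceil$ additional queries of equal size.

For large $n_3$, all click probabilities are at most $\delta$. Moreover, $\lambda^{(2)}_{r(j)}v_j=(1+o(1))\Lambda_2\pi_j$ uniformly for $j\le n_3$, and $\lambda^{(2)}_{r(j)}=0$ for the additional queries.

Let $x_{\ell j}$ be the expected fraction of page $j$ given to the items of objective $\ell$, and put $q_\ell=\sum_{j\le n_3}\pi_jx_{\ell j}$. Then $q_1+q_2+q_3\le1$. Competitiveness and Lemma 8 imply
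$$c_1\le q_1,\qquad c_2\le\frac{\mu_2+\Lambda_2q_2}{n_2}+o(1),\qquad c_3\le\frac{\mu_3+\Lambda_3q_3}{n_3}.$$
Some $\ell\in L$ has $q_\ell\le p_\ell$. By (8), this contradicts $c_\ell>\gamma_\ell(p_\ell)$ when $n_2$, and then $n_3$, is large enough. ∎

## 6 Additional Related Work

Inequality (1) is an online reading of the dual constraint of the configuration LP, which Sun et al. (2021) use for the click objective. Theorem 1 shows that on large pages this type of certificate loses nothing, for any class. Reductions from many buyers to one, with a loss of order $1/\sqrt b$, are known in Bayesian mechanism design (Alaei 2014). Our handling of excess requests is a simple contention resolution scheme (Chekuri, Vondrák, and Zenklusen 2014).

Devanur and Jain (2012) find the optimal ratio for each concave function of a divisible load. Patton (2026) obtains $1-1/e$ for fractional allocation with concave diminishing-returns objectives. Kesselheim et al. (2026) recover that bound by minimax arguments, and identify the extension beyond fractional problems as an important direction.

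Geometric weights on ranked units go back to Kalyanasundaram and Pruhs (2000) and Feldman et al. (2009). Integration over value levels appears in Devanur et al. (2016) and Fahrbach et al. (2022). Lemma 3 is what lets us apply these ideas to general convex updates when each copy may receive a query only once.

With one slot per page, polynomial-time algorithms cannot beat $1/2$ for coverage valuations unless $NP=RP$ (Kapralov, Post, and Vondrák 2013). The update $\max\{x,v\}$ gives edge-weighted matching with free disposal, for which Blanc and Charikar (2021) obtain $0.5368$.

The sold-item objective also resembles matching with stochastic rewards (Mehta and Panigrahi 2012). There, Udwani (2026) obtains $0.591$ for arbitrary probabilities and unit weights. In that model both the algorithm and the benchmark observe the outcomes, so its bounds are not comparable with ours.

## 7 Conclusions

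On large pages, a weighted XOS requirement is summarized by one curve, and the optimal trade-off among several requirements comes from dividing the traffic among their curves. For sold items and the convex-update class as a whole, the curve is $p(1-e^{-1/p})$, however large a single impression may be.

Some questions remain. Theorem 1 makes no claim about running time, and its hardness part uses item weights and varying page sizes. On small pages there is a gap between Theorem 3(b) and 3(c). It is exponentially small in $(1-p_2)/p_3$, but for one slot and $p_3=1$ our bounds are only $1/2$ and $1-1/e$. Position bias and interactions between displayed items are outside our model.
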